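\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{The Worst-Case Bias of Extrapolating Single-Treatment Effects Under Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments that randomize several treatments are often read as evidence on what one of them would do alone. Duarte (2024) showed that, with two confounded treatments, factorial and observational data do not identify this effect, even under monotonicity. This paper determines how large the ambiguity can be for any number of treatments. Suppose there are $n$ binary treatments besides the focal one, and the only unavailable experiments are those that manipulate the focal treatment with fewer than $r$ others. Under Duarte's monotonicity assumption, the identified set can be all of $[0,1]$. If every unit's whole response function is monotone, the largest possible width is of order $\min\{1,\sqrt{r/n}+r^2/n\}$, and it equals $2^{-n}\binom{n}{\lfloor n/2\rfloor}$ when $r=1$. The worst-case bias is thus never zero, but it vanishes under arbitrary confounding exactly when $r=o(\sqrt n)$. I also extend Duarte's closed-form sharp bounds to any number of treatments and to real-valued outcomes.
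\end{abstract}

\section{Introduction}

A factorial experiment fixes several treatments at once. A policy usually fixes one and leaves the others to patients, physicians or firms. When their choices depend on unobserved causes of the outcome, the experiment need not reveal the effect of the policy.

As an example, suppose that a new drug $A$ is not yet in use and that nobody recovers without it. The drug works only in intensive care, $B$, and only for half of the patients. In one hospital, physicians admit exactly that half to intensive care. In another, they admit exactly the other half. The hospitals produce the same observational data, the same factorial data, and the same results in a trial of intensive care alone. Yet prescribing the drug raises the recovery rate by $1/2$ in the first hospital and by $0$ in the second.

Duarte (2024, Theorem 2.1) established that single-treatment effects are not identified from factorial and observational data, even when both treatments have monotonic effects, and called the resulting error \emph{F-bias}. That theorem leaves open how large the bias can be with many treatments, and whether experiments of intermediate size can reduce it.

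In this paper, I answer both questions with matching upper and lower bounds (Theorem~\ref{main}). The answer depends on the form of monotonicity. Under Duarte's form, the additional experiments do not help at all in the worst case. Under monotonicity of the whole response function, they permit approximate extrapolation, with a threshold at experiments on about $\sqrt n$ of the $n$ other treatments. For researchers who have only factorial and observational data, Theorem~\ref{bounds} gives the exact identified set.

The closest earlier work besides Duarte's is Jeunen et al.\ (2022). They prove non-identification in models where one treatment may cause another, and identification under additive Gaussian noise when none does. Saengkyongam and Silva (2020) and Keki\'c et al.\ (2025) use additive structure to pass in the opposite direction, from single to joint interventions. Lee et al.\ (2020) study graphical conditions for exact identification from a collection of experiments. For discrete outcomes, Shu and Li (2026) prove closed-form sharp bounds on probabilities of causation without monotonicity, and Hashimoto et al.\ (2026) handle monotonicity by linear programming. I know of no earlier result that quantifies the bias left by experiments of intermediate size under monotonicity alone.

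Section 2 states the main theorem. Section 3 gives the closed-form bounds, Section 4 illustrates them, and Section 5 discusses limitations. The supplementary material contains the proofs.

\section{Extrapolation problem}

\subsection{Non-identifiability result}

Let $A\in\{0,1\}$ be the focal treatment. The other treatments form a vector $B\in\Omega=\{-1,1\}^n$. A \emph{model} is any joint distribution of the natural treatments $(A,B)$ and the potential outcomes $Y_{a,z}\in[0,1]$, for $a\in\{0,1\}$ and $z\in\Omega$. Confounding is therefore unrestricted. As in Duarte (2024), treatments do not cause each other, so
\[
Y=Y_{A,B},\qquad Y_a=Y_{a,B},\qquad \mathrm{ATE}=\E(Y_1-Y_0).
\]

A model is \emph{weakly monotone} if, almost surely, switching one treatment from low to high does not lower the outcome when all the others keep their natural values. This is Duarte's assumption. A model is \emph{strongly monotone} if $(a,z)\mapsto Y_{a,z}$ is almost surely nondecreasing in each coordinate, in the spirit of Manski (1997).

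For $1\le r\le n$, the data $\mathcal D_r$ consist of the following population distributions, where $S\subseteq\{1,\dots,n\}$.
\begin{enumerate}
\item[(i)] Every regime that leaves $A$ alone: the law of $(A,B_{S^c},Y_{A,(z_S,B_{S^c})})$ for all $S$ and $z_S$. The case $S=\emptyset$ is the observational distribution.
\item[(ii)] Every experiment on $A$ and at least $r$ other treatments: the law of $(B_{S^c},Y_{a,(z_S,B_{S^c})})$ for all $|S|\ge r$, $a$ and $z_S$.
\end{enumerate}
Thus $\mathcal D_n$ already contains the factorial and observational data, and $\mathcal D_1$ contains every regime except the trial of $A$ alone.

Let $W(n,r)$ be the supremum of $|\mathrm{ATE}_M-\mathrm{ATE}_{M'}|$ over strongly monotone models $M,M'$ with the same data $\mathcal D_r$. Define $W_{\rm weak}(n,r)$ likewise for weakly monotone models. Half of each quantity is the smallest worst-case error of any rule that maps the data to a value of the ATE, and the midpoint of the identified set achieves it.

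\begin{theorem}[Worst-case F-bias]\label{main}
There is an absolute constant $C$ such that the following hold for all $1\le r\le n$.
\begin{enumerate}
\item[(a)] $W_{\rm weak}(n,r)=1$.
\item[(b)] Under strong monotonicity,
\[
\frac1{34}\min\Big\{1,\sqrt{\frac rn}+\frac{r^2}n\Big\}\le W(n,r)\le C\min\Big\{1,\sqrt{\frac rn}+\frac{r^2}n\Big\}.
\]
Moreover, $W(n,r)\ge r^2/(r^2+16n)$.
\item[(c)] $W(n,1)=2^{-n}\binom n{\lfloor n/2\rfloor}$.
\end{enumerate}
The same statements hold with $\E(Y_1)$ in place of the ATE, and when outcomes are required to be binary.
\end{theorem}
\begin{proof}
See Appendices A and B.
\end{proof}

Duarte's theorem follows from the case $n=r=1$, which here holds with more data and a stronger assumption. Requiring positivity does not change the suprema: mixing both models with weight $\delta$ on a common positive model multiplies their gap by $1-\delta$. The failure of exact identification is also not confined to special distributions.

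\begin{corollary}
Let $M$ be a strongly monotone binary model that gives positive probability to every pair of a natural treatment vector and a monotone response function. Then $\mathcal D_1$ does not identify the ATE at $M$.
\end{corollary}
\begin{proof}
By Theorem~\ref{main}(c), two strongly monotone binary models $M_+,M_-$ have the same $\mathcal D_1$ and different ATEs. For small $\delta>0$, $M+\delta(M_+-M_-)$ is a strongly monotone model. By linearity, it has the data of $M$ and a different ATE.
\end{proof}

\subsection{Sufficient designs for approximate identification}

Part (b) is also a positive result. It shows that $W(n,r)\to0$ if and only if $r=o(\sqrt n)$, with no additivity and no restriction on confounding. The width is of order $\sqrt{r/n}$ up to $r=n^{1/3}$, and of order $r^2/n$ from there to $\sqrt n$. When $r/\sqrt n\to\infty$, it tends to $1$, which is the width implied by monotonicity without any data.

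The threshold has a counterpart when large experiments are unavailable. Let $W(n,r,m)$ be defined like $W(n,r)$, with (ii) restricted to $r\le|S|\le m$.

\begin{corollary}\label{window}
For $1\le r\le m\le n$,
\[
\frac{r^2}{r^2+16m}\le W(n,r,m)\le C\Big(\sqrt{\frac rm}+\frac{r^2}m\Big).
\]
In particular, $W(n,r,m)\to0$ if and only if $r^2/m\to0$.
\end{corollary}
\begin{proof}
The lower bound is \eqref{low2} in Appendix A. For the upper bound, keep $B_1,\dots,B_m$ as treatments and use the potential outcomes $Y_{a,(z,B_{m+1},\dots,B_n)}$. This model is strongly monotone and has the same ATE. Its data are marginals of the available data, so $W(n,r,m)\le W(m,r)$.
\end{proof}

The proof of Theorem~\ref{main} rests on a tension between the data and monotonicity. The difference between two models with the same data must be a parity function times a polynomial of degree below $r$. It therefore oscillates rapidly. A difference of monotone response functions, however, has bounded variation along every increasing path. A polynomial inequality, Lemma~\ref{poly}, turns this tension into the upper bound.

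\section{Partial identification}

I now return to factorial and observational data alone, that is, to the law of each $Y_{a,b}$ and the law of $(A,B,Y)$. Duarte (2024) derived sharp bounds for two binary treatments and a binary outcome. In this section, $A$ and $B$ take values in arbitrary finite sets, so $B$ may collect any number of treatments. Outcomes are real-valued with finite means.

For each arm $(a,b)$, choose two disjoint sets of treatment combinations, neither containing $(a,b)$. Let $I^+_{ab}$ and $I^-_{ab}$ be the events that $(A,B)$ falls in them, and assume that, almost surely,
\begin{equation}\label{sign}
Y_{a,b}\ge Y\ \text{ on } I^+_{ab},\qquad Y_{a,b}\le Y\ \text{ on } I^-_{ab}.
\end{equation}
Empty sets give the unrestricted model. With binary treatments, weak monotonicity is exactly the case where the two sets contain the combinations one step below and one step above $(a,b)$, respectively.

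The data determine the following functions, where the subscript $ab$ is suppressed:
\begin{align*}
R(t)&=\Pr(Y_{a,b}\le t)-\Pr(A=a,B=b,Y\le t),\\
\ell(t)&=\max\begin{cases}\Pr(B=b,I^-,Y\le t)\\ R(t)-\Pr(B\ne b)+\Pr(B\ne b,I^+,Y>t),\end{cases}\\
u(t)&=\min\begin{cases}\Pr(A\ne a,B=b)-\Pr(B=b,I^+,Y>t)\\ R(t)-\Pr(B\ne b,I^-,Y\le t).\end{cases}
\end{align*}

\begin{theorem}[Closed-form bounds]\label{bounds}
Suppose some model satisfying \eqref{sign} generates the data. The joint identified set of the functions $F_a(t)=\Pr(Y_a\le t)$ consists exactly of
\[
F_a(t)=\Pr(A=a,Y\le t)+\sum_bH_{ab}(t),
\]
where $\ell_{ab}\le H_{ab}\le u_{ab}$ and both $H_{ab}$ and $R_{ab}-H_{ab}$ are nondecreasing. For each arm there are a smallest and a largest admissible function:
\[
\underline H(t)=\sup_s\{\ell(s)-(R(s)-R(t))_+\},\qquad
\overline H(t)=\inf_s\{u(s)+(R(t)-R(s))_+\}.
\]
If $\underline F_a,\overline F_a$ are the corresponding distribution functions, the identified set of the ATE is
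\[
\Big[\int(\underline F_0-\overline F_1)\,dt,\ \int(\overline F_0-\underline F_1)\,dt\Big].
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Without restrictions, these formulas are the trimming bounds of Horowitz and Manski (1995), applied to each arm. The new feature under monotonicity is that the bound at one outcome threshold uses information from other thresholds.

\section{Example}

Duarte (2024) proposes handling continuous outcomes by applying binary bounds at each threshold, and notes that the result may not be sharp. Under weak monotonicity, information can be lost even with three outcome values.

Let $A,B$ be independent fair binary variables. Let $Y_{0,b}=1$ for everyone. Let $Y_{1,b}=0$ if $A=0$ and $B\ne b$, and $Y_{1,b}=2$ otherwise. This model is weakly monotone, and $Y=1+A$. For each arm $(1,b)$,
\[
R(0)=R(1)=\tfrac14,\qquad u(0)=0,\qquad \ell(1)=0,\qquad u(1)=\tfrac14 .
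\]
Treating the thresholds separately gives $H(0)=0$ and $0\le H(1)\le1/4$, hence $\mathrm{ATE}\in[1/2,1]$. Theorem~\ref{bounds} gives $\overline H(1)\le u(0)+R(1)-R(0)=0$. The ATE is therefore point identified and equals $1$.

\section{Discussion}

No collection of other regimes can replace the single-treatment trial exactly. Strong monotonicity allows an approximate replacement, and Theorem~\ref{main} gives its worst-case accuracy up to a constant factor. The constants are not optimized, and the exact value of $W(n,r)$ for $r\ge2$ remains open.

The results concern population distributions. The data $\mathcal D_r$ include exponentially many regimes, which strengthens the lower bounds but means that the upper bound is not a finite-sample guarantee. Finally, the bounds of Theorem~\ref{bounds} for weak monotonicity remain valid under strong monotonicity, but I do not claim that they are sharp there.

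\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Duarte, G. (2024). Extrapolating single-treatment effects out of factorial experiments. arXiv:2405.09797.
\item Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. \emph{Probability Theory and Related Fields} 178. arXiv:1902.02406.
\item Hashimoto, N., Kawakami, Y. and Tian, J. (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.
\item Horowitz, J. and Manski, C. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63.
\item Jeunen, O., Gilligan-Lee, C., Mehrotra, R. and Lalmas, M. (2022). Disentangling causal effects from sets of interventions in the presence of unobserved confounders. \emph{NeurIPS}. arXiv:2210.05446.
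\item Keki\'c, A., Garrido Mejia, S. H. and Sch\"olkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945.
\item Lee, S., Correa, J. and Bareinboim, E. (2020). General identifiability with arbitrary surrogate experiments. \emph{UAI}.
\item Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10.
\item Manski, C. (1997). Monotone treatment response. \emph{Econometrica} 65.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. \emph{UAI}. arXiv:2005.11528.
\item Shu, X. and Li, A. (2026). Unified sharp bounds on probabilities of causation. arXiv:2610.27398.
\end{list}

\section*{Supplementary material}
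\appendix

\section{Non-identifiability results}

For $x\in\Omega$, write $\chi(x)=\prod_ix_i$ and $\sigma(x)=\sum_ix_i$. The degree of a function on $\Omega$ is the degree of its multilinear expansion.

\begin{lemma}\label{null}
Fix $z\in\Omega$ and $e:\Omega\to\mathbb R$. Then $\sum_{x:\,x_{S^c}=z_{S^c}}e(x)=0$ for all $|S|\ge r$ if and only if $\chi e$ has degree at most $r-1$.
\end{lemma}
\begin{proof}
The indicator of $x_{S^c}=z_{S^c}$ is $\prod_{i\notin S}(1+z_ix_i)/2$. By triangularity, these indicators with $|S|\ge r$ span the polynomials of degree at most $n-r$. So the sums vanish exactly when $e$ contains only monomials of degree above $n-r$. Multiplication by $\chi$ replaces each monomial by its complement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Weak monotonicity gives $0\le\mathrm{ATE}\le1$. Take $A=0$, $B$ uniform, $Y_{0,z}=0$ and $Y_{1,z}=(1\pm\chi(B)\chi(z))/2$. Both models are weakly monotone, and their ATEs are $1$ and $0$. Unless $A$ is set to $1$, the outcome is $0$. If $A$ is set to $1$ and $S\ne\emptyset$, the outcome is a fair coin independent of $B_{S^c}$ in both models.
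\end{proof}

Let $k=\lfloor n/2\rfloor$, and let $L$ be the set of points of $\Omega$ with exactly $k$ negative coordinates.

\begin{lemma}\label{construct}
Let $w\ge0$ be a function on $\Omega$. Suppose that for each $z\in L$ there is a function $P_z$ with $P_z(z)=1$ and $|P_z|\le w$, which agrees with a polynomial of degree at most $r-1$ on the Hamming ball of radius $m$ about $z$. Then $W(n,r,m)\ge|L|/Z$, where $Z=\sum_xw(x)$.
\end{lemma}
\begin{proof}
Take $A=0$, $\Pr(B=x)=w(x)/Z$ and $Y_{0,z}=0$. Set $Y_{1,z}=1$ if $z$ has fewer than $k$ negative coordinates, and $Y_{1,z}=0$ if it has more. In model $M_\pm$, given $B=x$, let the $Y_{1,z}$ with $z\in L$ be independent Bernoulli variables with means
\[
\tfrac12\big(1\pm\chi(x)\chi(z)P_z(x)/w(x)\big).
\]
No two points of $L$ are comparable, so both models are strongly monotone.

The two values of $\Pr(B=x,Y_{1,z}=1)$ differ by $\chi(x)\chi(z)P_z(x)/Z$ for $z\in L$, and agree otherwise. If $r\le|S|\le m$, the set $\{x:x_{S^c}=z_{S^c}\}$ lies within distance $m$ of $z$. By Lemma~\ref{null}, the differences sum to zero over that set. Since outcomes are binary, the two models have the same data. Summing the differences at $x=z$ shows that $\E(Y_1)$, and hence the ATE, differs by $|L|/Z$.
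\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{main}(b) and (c)]
The choice $P_z=w=1$ gives $W(n,1)\ge2^{-n}|L|$, as required in (c). Two further choices give (b).

\emph{The term $\sqrt{r/n}$.} This choice is the classical reproducing-kernel construction for Krawtchouk polynomials. Let $e_j$ be the elementary symmetric polynomials. Under the uniform distribution on $\Omega$ they are orthogonal, with $\E e_j^2=\binom nj$. On $L$,
\[
\sum_je_jt^j=(1-t^2)^k(1+t)^{n-2k},\qquad\text{so}\qquad e_{2i}=(-1)^i\binom ki .
\]
With $l=\lfloor(r-1)/4\rfloor$, put
\[
\Lambda=\sum_{i=0}^l\binom ki^2\binom n{2i}^{-1},\qquad
K=\frac1\Lambda\sum_{i=0}^l(-1)^i\binom ki\binom n{2i}^{-1}e_{2i}.
\]
Then $K=1$ on $L$, $\E K^2=1/\Lambda$, and $K^2$ has degree at most $r-1$. Taking $P_z=w=K^2$ gives $W(n,r)\ge\Lambda2^{-n}|L|$.

The sequence $\gamma_i=4^{-i}\binom{2i}i$ decreases and satisfies $\gamma_i\ge1/(2\sqrt i)$ for $i\ge1$. For $i\le l$ we have $2i<n/2$, so $\binom n{2i}\le2\binom{2k}{2i}$. Also
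\[
\binom ki^2\binom{2k}{2i}^{-1}=\frac{\gamma_i\gamma_{k-i}}{\gamma_k}\ge\gamma_i\ge\frac1{2\sqrt{l+1}} .
\]
Hence $\Lambda\ge\sqrt{l+1}/4\ge\sqrt r/8$. Since $2^{-n}|L|=\gamma_{\lceil n/2\rceil}\ge1/(2\sqrt n)$,
\begin{equation}\label{low1}
W(n,r)\ge\tfrac1{16}\sqrt{r/n}.
\end{equation}

\emph{The term $r^2/n$.} Here Chebyshev polynomials $T_\kappa$ produce a square-root threshold, as they do in Linial and Nisan (1990). Let $\kappa=\lceil r/2\rceil$, $\lambda=m/\kappa^2$, and
\[
\psi(t)=\Big(\frac{1-T_\kappa(1-2t/m)}{2t/\lambda}\Big)^2 .
\]
Recall that $T_\kappa(1)=1$ and $T_\kappa'(1)=\kappa^2$, and that $|T_\kappa|\le1$ and $|T_\kappa'|\le\kappa^2$ on $[-1,1]$. Thus $\psi$ is a polynomial of degree $2\kappa-2\le r-1$, with $\psi(0)=1$ and $0\le\psi(t)\le\min\{1,\lambda^2/t^2\}$ on $(0,m]$.

Let $P_z(x)=\psi(\mathrm{dist}(x,z))$ within distance $m$ of $z$, and $P_z(x)=0$ elsewhere. Hamming distance is affine in $x$, so the degree condition holds. Let $w=1$ on $L$, and $w=\min\{1,\lambda^2/j^2\}$ at distance $j\ge1$ from $L$. At most $2|L|$ points lie at each such distance, so
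\[
Z\le|L|\Big(1+2\int_0^\infty\min\{1,\lambda^2/t^2\}\,dt\Big)=|L|(1+4\lambda).
\]
As $\lambda\le4m/r^2$, Lemma~\ref{construct} gives
\begin{equation}\label{low2}
W(n,r,m)\ge\frac{r^2}{r^2+16m}.
\end{equation}
For $m=n$ this is at least $\frac1{17}\min\{1,r^2/n\}$. Averaging with \eqref{low1} proves the lower bound in (b).
\end{proof}

\section{Approximate identification results}

\subsection{A polynomial inequality}

In this subsection, $\E$ is the uniform average over $\Omega$. Let $x^{(i)}$ be $x$ with coordinate $i$ flipped, and define
\[
UP(x)=\sum_{i:\,x_i=-1}\big(P(x^{(i)})-P(x)\big),\qquad
DP(x)=\sum_{i:\,x_i=1}\big(P(x^{(i)})-P(x)\big).
\]

\begin{lemma}\label{poly}
There is an absolute constant $C_0$ with the following property. If $V$ is a complex Banach space and $P:\Omega\to V$ has degree at most $d$, where $1\le d\le n$, then
\[
\E\big(|\sigma|\,\|P\|+\|UP\|+\|DP\|\big)\le C_0(\sqrt{nd}+d^2)\,\E\|P\|.
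\]
\end{lemma}

Identify $P$ with its multilinear extension, and set $NP=\sum_ix_i\partial_iP$ and $GP=\sum_i\partial_iP$, with ordinary partial derivatives. Then $U=G-N$ and $D=-G-N$. The proof uses two known facts.
\begin{enumerate}
\item[(F1)] For $P$ as in the lemma, $\E\|NP\|\le d^2\,\E\|P\|$ and $(\E\|P\|^4)^{1/4}\le T_d(\sqrt3)(\E\|P\|^2)^{1/2}$ (Eskenazis and Ivanisvili, 2020, Theorem 4 and Corollary 2).
\item[(F2)] Let $p$ be a complex polynomial of degree at most $d$ with $|p|\le1$ on $[-1,1]$. Then $|p'(0)|\le d$, and for every $\zeta\in\mathbb C$,
\[
|p(\zeta)|\le\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^d\le(2|\zeta|+1)^d .
\]
These are Bernstein's inequalities; see Borwein and Erd\'elyi (1995, Chapter 5).
\end{enumerate}
Reducing to one-variable polynomials follows the method of Eskenazis and Ivanisvili. The additional work is to control $G$, by tilting the distribution on $\Omega$ and moving along a parabola.

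\begin{proof}
Normalize $\E\|P\|=1$. H\"older's inequality gives $(\E\|P\|^2)^{1/2}\le(\E\|P\|^4)^{1/6}$. Together with (F1) and $T_d(\sqrt3)\le4^d$, this yields
\begin{equation}\label{moment}
(\E\|P\|^2)^{1/2}\le16^d.
\end{equation}

\emph{Step 1: multiplication by $\sigma$.} Let $\lambda=\sqrt{d/n}$. Apply Jensen's inequality with the density $\|P\|$, and then Cauchy--Schwarz:
\[
\exp\big(\lambda\,\E|\sigma|\|P\|\big)\le\E\big(\|P\|e^{\lambda|\sigma|}\big)\le16^d\big(2e^{2n\lambda^2}\big)^{1/2}.
\]
Hence $\E|\sigma|\|P\|\le5\sqrt{nd}$. By (F1), it remains to bound $\E\|\sigma P-GP\|$.

\emph{Step 2: a scalar polynomial.} For each $z$, choose a real-linear functional $\phi_z:V\to\mathbb R$ of norm at most $1$ that maps $\sigma(z)P(z)-GP(z)$ to its norm. For real arguments, define
\[
\Xi(\rho,\eta,s)=\E_z\Big[\prod_i(1+sz_i)\,\phi_z\big(P(\rho z+\eta\mathbf 1)\big)\Big].
\]
This is a polynomial, of degree at most $d$ in each of $\rho$ and $\eta$. Extend it to complex arguments. For real $\rho,\eta$ with $|\rho|+|\eta|\le1$, multilinearity gives
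\[
P(\rho z+\eta\mathbf 1)=\E_x\Big[P(x)\prod_i\big(1+x_i(\rho z_i+\eta)\big)\Big],
\]
and the weights are nonnegative. For complex $s$, write $|1+sz_i|=\alpha+\beta z_i$. Then $\alpha^2+\beta^2=1+|s|^2$ and $|\beta|\le|s|$. Taking absolute values and averaging over $z$ gives
\begin{equation}\label{kernel}
|\Xi(\rho,\eta,s)|\le\E_x\Big[\|P(x)\|\prod_i\big(\alpha+(\beta\rho+\alpha\eta)x_i\big)\Big].
\end{equation}

\emph{Step 3: a real bound and a complex bound.} For real $|s|\le1$ we have $\alpha=1$ and $\beta=s$. So \eqref{kernel} gives, for real $\rho$,
\begin{equation}\label{real}
|\Xi(\rho,-s\rho,s)|\le1\qquad\text{if }|\rho|(1+|s|)\le1.
\end{equation}
Let $h=\min\{1/(2d),\sqrt{d/n}\}\le1/2$. For real $|\rho|\le1/2$, real $|\eta|\le h$ and complex $|s|\le h$, we have $\alpha^2+(\beta\rho+\alpha\eta)^2\le1+4h^2$. By \eqref{kernel}, \eqref{moment} and Cauchy--Schwarz,
\[
|\Xi|\le16^d(1+4h^2)^{n/2}\le(16e^2)^d .
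\]
Applying (F2) in $\rho$ and then in $\eta$ extends this to the following complex domain, at a cost of $9^d\cdot5^d$:
\begin{equation}\label{complex}
|\Xi(\rho,\eta,s)|\le2^{13d}\qquad\text{if }|\rho|\le2,\ |\eta|\le2h,\ |s|\le h.
\end{equation}

\emph{Step 4: differentiation along a parabola.} Fix a real $t$ with $|t|\le1-h^2$, and put
\[
\rho(s)=t(1-s^2/h^2),\qquad g_t(s)=\Xi\big(\rho(s),-s\rho(s),s\big).
\]
For real $|s|\le h$,
\[
|\rho(s)|(1+|s|)\le\exp(-h^2-s^2/h^2+|s|)\le1,
\]
so $|g_t(s)|\le1$ by \eqref{real}. On the complex disc $|s|\le h$, \eqref{complex} gives $|g_t|\le2^{13d}$. By Cauchy's estimates, the Taylor terms of $g_t$ of degree above $13d$ contribute at most $2^{13d}\sum_{j>13d}2^{-j}=1$ on $|s|\le h/2$. The Taylor polynomial of degree $13d$ is therefore bounded by $2$ on $[-h/2,h/2]$. By (F2), $|g_t'(0)|\le52d/h$.

\emph{Step 5: extrapolation to $t=1$.} Direct differentiation gives
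\[
g_t'(0)=\E_z\,\phi_z\big(\sigma(z)P(tz)-t\,(GP)(tz)\big).
\]
The right side is a polynomial in $t$ of degree at most $d$, and at $t=1$ it equals $\E\|\sigma P-GP\|$. For $\zeta=1/(1-h^2)$,
\[
\zeta+\sqrt{\zeta^2-1}\le\frac{1+\sqrt2h}{1-h^2}\le e^{3h}.
\]
Since $e^{3hd}<5$, one more application of (F2) gives
\[
\E\|\sigma P-GP\|\le260\,d/h\le260\,(2d^2+\sqrt{nd}).\qedhere
\]
\end{proof}

\subsection{Upper bounds in Theorem~\ref{main}}

Take two strongly monotone models with the same $\mathcal D_r$, and fix $a$. Define
\[
p(x)=\Pr(A\ne a,B=x),\qquad q(x,z)=\E\big[\mathbf 1\{A\ne a,B=x\}\,Y_{a,z}\big].
\]
The function $p$ is common to both models. In each model, $q(x,\cdot)$ is nondecreasing with values in $[0,p(x)]$. Let $\epsilon(x,z)$ be the difference between the two functions $q$. Since $\E(Y_a)=\E[\mathbf 1\{A=a\}Y]+\sum_xq(x,x)$, the two values of $\E(Y_a)$ differ by
\[
\Delta=\sum_x\epsilon(x,x).
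\]
It suffices to bound $|\Delta|$ by $\Pr(A\ne a)$ times the claimed width, because these two probabilities sum to $1$. The bound $W\le1$ is immediate.

For $|S|\ge r$,
\[
\sum_{x:\,x_{S^c}=z_{S^c}}q(x,z)=\E\big[\mathbf 1\{B_{S^c}=z_{S^c}\}Y_{a,z}\big]-\E\big[\mathbf 1\{A=a,B_{S^c}=z_{S^c}\}Y_{a,z}\big].
\]
The first term is determined by data of type (ii), and the second by data of type (i). By Lemma~\ref{null}, the vector-valued function
\[
P(x)=\chi(x)\,\epsilon(x,\cdot)\in\mathbb C^\Omega
\]
has degree at most $r-1$ in $x$.

\begin{proof}[Upper bound in (c)]
Let $f:\Omega\to[0,1]$ be nondecreasing. Its average over the points with $j$ positive coordinates is nondecreasing in $j$. The sequence of averages is thus a convex combination of the sequences $\mathbf 1\{j\ge i\}$, $0\le i\le n+1$. Hence $\sum_z\chi(z)f(z)$ lies in the convex hull of the numbers
\[
\sum_{j\ge i}(-1)^{n-j}\binom nj=(-1)^{n-i}\binom{n-1}{i-1}.
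\]
That interval has length $\binom{n-1}{k-1}+\binom{n-1}k=\binom nk$.

When $r=1$, $P$ is constant, so $\sum_z\chi(z)\epsilon(x,z)=\chi(x)\Delta$ for every $x$. It follows that $|\Delta|\le p(x)\binom nk$. Averaging over $x$ finishes the proof.
\end{proof}

\begin{proof}[Upper bound in (b)]
Call a sequence in $\Omega$ a \emph{path} if each step raises one coordinate. The \emph{variation} of $g\in\mathbb C^\Omega$ along a path is the sum of the absolute values of its increments. Let $v_z^-(g)$ be the largest variation along a path ending at $z$, and $v_z^+(g)$ the largest along a path starting at $z$. Let $\|g\|$ be the maximum of $\max|g|$ and the largest variation along any path.

Then $\|\cdot\|$ is a norm, and $v_z^\pm$ are seminorms bounded by it. Each $\epsilon(x,\cdot)$ is a difference of two nondecreasing functions with values in $[0,p(x)]$, so
\begin{equation}\label{norm}
\sum_x\|P(x)\|\le2\Pr(A\ne a).
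\end{equation}

I evaluate $J=\sum_x\sum_i[\epsilon(x,x)-\epsilon(x,x^{(i)})]$ in two ways. First, reindex the second term and use $\chi(z^{(i)})=-\chi(z)$:
\begin{equation}\label{first}
J=\sum_z\sum_i\big[\epsilon(z,z)-\epsilon(z^{(i)},z)\big]=2n\Delta+\sum_z\chi(z)\,\big[UP(z)+DP(z)\big](z).
\end{equation}
The final argument $(z)$ selects a coordinate of a vector in $\mathbb C^\Omega$.

The second way adapts the summation by parts that bounds the total influence of a monotone function (O'Donnell, 2014, Chapter 2). If $x_i=1$, any path ending at $x^{(i)}$ extends to $x$, so
\[
|\epsilon(x,x)-\epsilon(x,x^{(i)})|\le v_x^-(P(x))-v^-_{x^{(i)}}(P(x)).
\]
Let $n_+(z)$ and $n_-(z)$ count the positive and negative coordinates of $z$. Summed over all pairs $(x,i)$ with $x_i=1$, the right side equals
\[
\sum_z\Big[n_+(z)\,v_z^-(P(z))-\sum_{i:\,z_i=-1}v_z^-\big(P(z^{(i)})\big)\Big].
\]
Now $\sum_{i:\,z_i=-1}P(z^{(i)})=n_-(z)P(z)+UP(z)$. By the triangle inequality, the inner sum is at least $n_-(z)v_z^-(P(z))-\|UP(z)\|$. These pairs therefore contribute to $|J|$ at most
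\[
\sum_z\big[\sigma(z)v_z^-(P(z))+\|UP(z)\|\big].
\]
Symmetrically, the pairs with $x_i=-1$ contribute at most $\sum_z[-\sigma(z)v_z^+(P(z))+\|DP(z)\|]$. Add these bounds, use $|v_z^-(g)-v_z^+(g)|\le\|g\|$, and compare with \eqref{first}:
\[
2n|\Delta|\le\sum_z\big(|\sigma(z)|\,\|P(z)\|+2\|UP(z)\|+2\|DP(z)\|\big).
\]
Lemma~\ref{poly} with $d=r$, together with \eqref{norm}, gives
\[
|\Delta|\le2C_0\Big(\sqrt{\frac rn}+\frac{r^2}n\Big)\Pr(A\ne a).\qedhere
\]
\end{proof}

\section{Partial identification results}

\begin{proof}[Proof of Theorem~\ref{bounds}]
\emph{Necessity.} Fix an arm $(a,b)$ and let $H(t)=\Pr(A\ne a,B=b,Y_{a,b}\le t)$. The formula for $F_a$ follows from $Y_a=Y_{a,B}$. Consider the two groups $\Gamma=\{A\ne a,B=b\}$ and $\Gamma=\{B\ne b\}$. The function $K(t)=\Pr(\Gamma,Y_{a,b}\le t)$ equals $H$ for the first and $R-H$ for the second, so both are nondecreasing. By \eqref{sign},
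\begin{equation}\label{group}
\Pr(\Gamma,I^-,Y\le t)\le K(t)\le\Pr(\Gamma)-\Pr(\Gamma,I^+,Y>t).
\end{equation}
For the two groups together, these inequalities say exactly that $\ell\le H\le u$.

\emph{Sufficiency.} Let $H$ be admissible, and take $K=H$ or $K=R-H$ according to the group. The two functions are nondecreasing and sum to $R$, so they are right-continuous. By \eqref{group} and the limits of $R$, each $K$ increases from $0$ to $\Pr(\Gamma)$.

Draw $(A,B,Y)$ from the observational law, and set $Y_{a,b}=Y$ on $\{A=a,B=b\}$. Within each group of positive probability, order the units as follows: first those in $I^-$ by increasing $Y$, then those in neither event, and then those in $I^+$ by increasing $Y$. Break ties with an independent uniform variable. The resulting rank $\xi$ is uniform on $(0,\Pr(\Gamma))$ given $\Gamma$. Set $Y_{a,b}=\inf\{t:K(t)\ge\xi\}$. Then $Y_{a,b}\le t$ exactly when $\xi\le K(t)$, so $\Pr(\Gamma,Y_{a,b}\le t)=K(t)$.

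By \eqref{group}, the following hold almost surely for every rational $t$. A unit in $I^-$ with $Y\le t$ has $\xi\le K(t)$, and a unit in $I^+$ with $Y>t$ has $\xi>K(t)$. This proves \eqref{sign}. The assumptions link different arms only through $(A,B,Y)$, so the construction can be carried out for all arms at once. It reproduces both data sources and all the chosen $H_{ab}$.

\emph{Extremes.} The formulas are the usual Lipschitz envelopes, with $R$ as the scale. Any admissible $H$ satisfies
\[
H(t)\le H(s)+(R(t)-R(s))_+\le u(s)+(R(t)-R(s))_+
\]
for all $s$, so $H\le\overline H$. An admissible $H$ exists by hypothesis, hence $\overline H\ge\ell$. Taking $s=t$ gives $\overline H\le u$. For $t<t'$, each function in the infimum increases by an amount in $[0,R(t')-R(t)]$, and so does the infimum. Thus $\overline H$ is admissible. The argument for $\underline H$ is symmetric.

Finally, $|Y_a|\le\sum_b|Y_{a,b}|$ is integrable, and $\mathrm{ATE}=\int(F_0-F_1)\,dt$. The functions $F_0$ and $F_1$ involve different arms, so both endpoints are attained. Mixtures attain every value between them.
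\end{proof}

\end{document}
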